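# Private PCA Without the $\sqrt{\log(1/\delta)}$ Factor: Clipping the Privacy Loss and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private versions of Oja's algorithm, like other methods built on the Gaussian mechanism, add noise proportional to $\sqrt{\log(1/\delta)}/\epsilon$. Exponential-time estimators avoid this dependence on $\delta$. We determine when polynomial-time estimators can avoid it too. Our main result is a wrapper for adaptive noisy sums in which each sample tracks its own realized privacy loss and fades out if that loss grows large. Noise of order $\sqrt{\log n+\mu\log(1/\delta)}/\epsilon$ then gives $(\epsilon,\delta)$-privacy on every dataset. When the normalized samples have pairwise inner products at most $\mu$, the wrapper changes nothing with high probability. As a consequence, gap-free private PCA of sub-Gaussian data is possible in polynomial time at a rate independent of $\delta$, for all $\delta\ge\exp(-\sqrt d)$. Under a hardness assumption for robust Gaussian testing, the exponent $\frac12$ is optimal: once $\delta\le\exp(-d^{1/2+c})$, efficient algorithms can need polynomially more samples than inefficient ones, even to succeed with probability $\frac23$. Mean estimation has the same threshold, and below it we reduce the dependence on $\delta$ to $\sqrt{\log\log(1/\delta)}$.

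## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. sub-Gaussian vectors with covariance $\Sigma$. *Private principal component analysis* (PCA) asks for a unit vector near the top eigenspace of $\Sigma$, computed under $(\epsilon,\delta)$-differential privacy (DP). Gu, Kumar, Tian and Yang [GKTY26] recently solved this problem without an eigengap. They run Oja's algorithm on the full dataset, in its simplest form
$$w_t\ \propto\ w_{t-1}+\eta_t\Big(\frac1n\sum_{i\in[n]}\mathrm{clip}\big(x_ix_i^\top w_{t-1}\big)+\text{Gaussian noise}\Big).$$
On Gaussian data, their output has squared mass at most $\Delta$ on eigenvalues below $(1-\gamma)\lambda_1(\Sigma)$ after
$$\widetilde O\Big(\frac d{\gamma^2\Delta}+\frac{d\sqrt{\log(1/\delta)}}{\epsilon\gamma\sqrt\Delta}\Big)\tag{1}$$
samples. Throughout this paper, $\widetilde O$ hides logarithms of every parameter *except* $\delta$.

The authors prove a similar bound for the Rayleigh quotient and ask whether its logarithmic overhead can be removed. One part of that overhead differs from the rest. The factor $\sqrt{\log(1/\delta)}$ is not controlled by the size of the input, and it becomes polynomial in $d$ when $\delta=\exp(-d^{\Omega(1)})$. It comes from the Gaussian mechanism, so private gradient descent and the standard private mean estimators pay it as well. For worst-case data it is necessary [SU16]. For sub-Gaussian data, exponential-time estimators avoid it [BGSUZ21, LKO22, AUZ23]. This leads to the following question.

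> *How small can $\delta$ be before an efficient private estimator has to pay for it?*

### 1.1 Our results

We show that the answer is $\delta=\exp(-d^{1/2+o(1)})$ when the sample size is nearly linear in $d$. The algorithmic half is unconditional. The converse assumes that a standard robust testing problem is hard.

Our main result (Theorem 1) applies to any algorithm that releases adaptively weighted sums of feature vectors with Gaussian noise (Model 1). Examples are private Oja's algorithm, block power methods, and noisy gradient descent for generalized linear models. The usual analysis requires a noise multiplier of order $\sqrt{\log(1/\delta)}/\epsilon$. For any $\mu\in(0,1]$, we give a polynomial-time wrapper that is $(\epsilon,\delta)$-DP on **all** datasets with noise multiplier
$$O\Big(\frac{\sqrt{\log n+\mu\log(1/\delta)}}\epsilon\Big).$$
If the features have pairwise inner products at most $\mu$ in absolute value, then with high probability the wrapped and unwrapped algorithms produce identical transcripts. Existing utility analyses therefore carry over. The term $\mu\log(1/\delta)$ cannot be improved (Remark 2).

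Normalized sub-Gaussian samples have $\mu=\widetilde O(d^{-1/2})$. Theorem 2 uses this to improve (1) to
$$\widetilde O\Big(\frac d{\gamma^2\Delta}+\frac{d+d^{3/4}\sqrt{\log(1/\delta)}}{\epsilon\gamma\sqrt\Delta}\Big),$$
with the same improvement for the Rayleigh quotient. Thus $\delta=\exp(-\sqrt d)$ costs no more than $\delta=1/n$.

Theorem 3 and Corollary 1 show that this range cannot be extended to $\log(1/\delta)=d^{1/2+c}$. There, under Assumption 1 and for $\epsilon\gamma\Delta\ge d^{-c/3}$, efficient algorithms need $\Omega(d/(\epsilon\gamma\Delta))$ samples. Inefficient algorithms keep the $\delta$-free rate even at $\delta=0$ (Proposition 2).

| Work | Time | Privacy term, times $\epsilon\gamma\sqrt\Delta$ |
|---|---|---|
| [DTTZ14] | polynomial | $d^{3/2}\sqrt{\log(1/\delta)}$ |
| [GKTY26], Theorem 5 | polynomial | $d\sqrt{\log(1/\delta)}$ |
| Exponential mechanism (Proposition 2) | exponential | $d$ |
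| **This work**, Theorem 2 | polynomial | $d+d^{3/4}\sqrt{\log(1/\delta)}$ |
| **This work**, Corollary 1 (conditional) | polynomial | $\Omega(d/\sqrt\Delta)$ if $\log(1/\delta)\ge d^{1/2+c}$ |

*Table 1: Private PCA for well-conditioned Gaussian data, up to logarithms that do not involve $\delta$.*

When $\delta=1/\mathrm{poly}(n)$, Theorems 1 and 2 give no asymptotic gain, and we do not remove the $\mathrm{polylog}(n)$ factors from the PCA rate. Theorem 4 does improve on the Gaussian mechanism in this regime, by allowing a few samples to fade. For estimating a sub-Gaussian mean to error $\alpha$ with unknown covariance, it gives (Corollary 2)
$$O\Big(\frac d{\alpha^2}+\frac d{\alpha\epsilon}\sqrt{\log\frac{\log(d/\delta)}{\alpha\epsilon}}\Big)$$
samples below the threshold. Above the threshold, Corollary 1 gives the lower bound $\Omega(d/(\alpha^2\epsilon))$, which [HKM22] matches up to logarithms.

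### 1.2 Our techniques

**Clipping the privacy loss.** The analysis of [GKTY26] enforces worst-case privacy by clipping, and then shows that typical data are never clipped. We treat the privacy loss in the same way. Suppose sample $i$ contributes $F_{i,t}$ at step $t$ and the noise is $G_t$. Its realized loss is essentially $L_i=\sum_t\langle F_{i,t},G_t\rangle$. The usual analysis makes $|L_i|\le\epsilon$ with probability $1-\delta$. We only make this hold with probability $1-1/\mathrm{poly}(n)$, and turn off the sample's contribution if its running loss approaches $\epsilon$.

**Controlling the cascade.** This rule is not private in general, because the noise is not part of the output. A neighboring dataset explains the same transcript with different noise. All the running losses then change, which changes who fades, which changes the inferred noise again. We show that on incoherent data this feedback is a contraction, provided that at most $1/\mu$ samples are near their limits. The chance that more of them are is exponentially small in $1/\mu$. This is where the factor $\mu$ in front of $\log(1/\delta)$ comes from.

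**Arbitrary datasets.** We enforce incoherence by deleting a greedy matching of coherent pairs. Removing one input changes the surviving set by exactly one element, so this step needs no noise and no test.

**Lower bound.** The usual route from privacy to hardness requires the estimator to have exponentially small failure probability. We obtain an exponentially small probability from symmetry instead. We embed a contaminated sample in a PCA instance whose uncontaminated version is invariant under rotations of a $(d+1)$-dimensional subspace. By group privacy, the output cannot correlate with a particular direction in that subspace. An output that looks accurate must then correlate with the hidden direction of the contamination.

### 1.3 Related work

**Private PCA and estimation.** The efficient statistical PCA algorithms of [LKJO22, GKTY26, EN26] and the mean estimator of [KLSU19] all pay at least $\sqrt{\log(1/\delta)}$. Sum-of-squares methods avoid this factor in other settings: at the slower rate $d/(\alpha^2\epsilon)$ [HKM22], for Gaussians with known covariance [HKMN23], or with order $d^2$ samples [HKMN23, ABMT25]. See [PP26] for pure-DP algorithms for further structured problems. General extensions of privacy from typical inputs to all inputs exist, but are not efficient [BCSZ18].

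**Privacy filters.** Filters [RRUV16] and individual accounting [FZ21] stop using data once a *predictable* budget such as $\sum_t\|F_{i,t}\|^2$ is spent. Their conversion to $(\epsilon,\delta)$-DP retains the factor $\sqrt{\log(1/\delta)}$. Realized losses along Brownian paths are analyzed for ex-post privacy in [WRWR22]. To our knowledge, individual realized losses have not been used to reduce the noise. Our matching lemma is the alternating path argument from online matching [BM08], and a similar argument appears in node privacy [DLL16]. Section 6 uses propose-test-release [DL09].

**Computational lower bounds.** Georgiev and Hopkins [GH22] derive hardness of private estimation from hardness of robust estimation, for estimators with very small failure probability. This reduction is also used in [DHPT25, CDMM26]. The work [DHPT25] identifies the sample size $\eta^2d^2$ at which robust estimation with contamination rate $\eta$ becomes tractable, and points out its relevance to approximate DP. Our reduction is a computational version of the packing argument [HT10], and it applies at constant success probability.

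## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 states our models, and Section 2.3 recalls the algorithm that we wrap.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. The projector onto a subspace $E$ is $P_E$. The letters $C,c$ denote positive universal constants unless otherwise specified. Running times count real arithmetic operations and Gaussian draws. We always take $\epsilon\in(0,1]$, and in upper bounds $\delta,\zeta\in(0,\frac13)$.

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $X,X'$ that differ by replacing one record.

**Fact 1.** *Let $G_1,G_2,\dots$ be independent standard Gaussian matrices, and let $V_t$ be determined by $G_1,\dots,G_{t-1}$. For $x,v>0$,*
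$$\Pr\Big[\exists\tau:\ \sum_{t\le\tau}\langle V_t,G_t\rangle\ge x\ \text{ and }\ \sum_{t\le\tau}\|V_t\|^2\le v\Big]\le e^{-x^2/(2v)}.$$

*Proof.* Apply Ville's inequality to the martingale $\exp\big(\frac xv\sum_{t\le\tau}\langle V_t,G_t\rangle-\frac{x^2}{2v^2}\sum_{t\le\tau}\|V_t\|^2\big)$. ∎

### 2.2 Main problem

**Model 1 (adaptive noisy sums).** Each record $x$ has a feature vector $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$. In round $t\in[T]$, the algorithm releases
$$Z_t=\sum_{i\in[n]}\phi(x_i)\,c_t(x_i,Z_{<t})^\top+\sigma G_t\in\mathbb R^{d\times r}.$$
The $G_t$ are independent standard Gaussian matrices. The functions $c_t$ take values in $\mathbb R^r$ and satisfy $\sum_t\|c_t(x,Z_{<t})\|^2\le1$ for every record and every transcript. They may depend on public randomness.

We call $\sigma$ the *noise multiplier*. Model 1 is $(\epsilon,\delta)$-DP when $\sigma\ge C\sqrt{\log(1/\delta)}/\epsilon$ [Mir17]. Write $\phi_i=\phi(x_i)$, and let $\Gamma_S$ be the Gram matrix of $\{\phi_i\}_{i\in S}$.

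**Definition 1.** A set of records is *$\mu$-incoherent* if $|\langle\phi_i,\phi_j\rangle|\le\mu$ for all distinct indices $i,j$ in it.

**Model 2 (sub-Gaussian PCA).** The $x_i\in\mathbb R^d$ are i.i.d. with mean zero and covariance $\Sigma$, and $\mathbb E e^{\langle x_i,v\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$. The numbers $\nu$ and $\lambda_1=\|\Sigma\|_{\rm op}>0$ are public. We write $\kappa=\nu^2/\lambda_1$.

**Definition 2.** A unit vector $v$ is a *$(\gamma,\Delta)$-cPCA* of $\Sigma$ if its projection onto the eigenvectors with eigenvalues below $(1-\gamma)\lambda_1$ has squared norm at most $\Delta$. It is an *$\alpha$-ePCA* if $v^\top\Sigma v\ge(1-\alpha)\lambda_1$.

### 2.3 Baseline via private Oja's algorithm

**Proposition 1** ([GKTY26], Theorems 5 and 6). *Under Model 2, let $\epsilon_0\in(0,1]$ and $\gamma,\Delta\in(0,1)$. There is a polynomial-time instance of Model 1, with*
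$$\phi(x)=\frac x{\max\{\|x\|,\sqrt{R_1}\}}\ \text{ for some }R_1\ge3\nu^2d,\qquad\sigma\ge\frac{\sqrt{\log(n/\zeta)}}{\epsilon_0},$$
*whose transcript yields a $(\gamma,\Delta)$-cPCA with probability at least $1-\zeta$ if*
$$n\ge C\Big(\frac{\kappa^2(d+\log(1/\zeta))}{\gamma^2\Delta}+\frac{\kappa d\log(1/\zeta)\log^{2.5}(n/\zeta)}{\epsilon_0\gamma\sqrt\Delta}\Big).$$
*For $\alpha\in(0,\frac14)$, another such instance, with $\zeta=\frac1{12}$, yields an $\alpha$-ePCA with probability at least $\frac{17}{24}$ if $n\ge C\big(\kappa^2d/\alpha^2+\kappa d\log^{2.5}(n)/(\epsilon_0\alpha)\big)$.*

*Proof.* Run their Algorithm 3 with privacy parameters $(\epsilon_0,\frac14)$. In their notation, it accesses the data through $RT$ noisy sums, which we pad to $R$ columns. Each summand has the form $\phi(x_i)c^\top$ with $\|c\|\le\sqrt{R_1R_2}/n$. Multiplying the answers by $n/\sqrt{RTR_1R_2}$ gives Model 1 with $\sigma^2=12\log(1/\delta_*)/\epsilon_0^2$, where their $\delta_*$ is at most $\zeta/n$. The sample bounds are theirs, simplified using $n\ge d/\Delta$ and $n\ge d/\alpha$, respectively. The probability $\frac{17}{24}$ is the one obtained in the proof of their Theorem 6. ∎

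## 3 Clipping the Privacy Loss

In this section we give the wrapper and prove our main result.

We first split rounds, so that a running loss is unlikely to jump far in one step. Let $J=\lceil\log(T/\delta)\rceil$. Replace each round by $J$ steps that all use the query $c_t/\sqrt J$ and independent noise of scale $\sigma$. The sum of their answers, divided by $\sqrt J$, has the law of the original answer. Next divide all answers by $\sigma$ and put $\rho=1/\sigma$. We now have $T'=TJ$ steps with unit noise. At step $t$, record $i$ contributes
$$F_{i,t}=\phi_ic_{i,t}^\top,\qquad\sum_{t\in[T']}\|c_{i,t}\|^2\le\rho^2,\qquad\|c_{i,t}\|^2\le\frac{\rho^2}J,$$
where $c_{i,t}$ depends only on $x_i$ and the earlier answers. Set
$$\theta=\frac\epsilon{16},\qquad A=\frac{\theta^2}{\rho^2}.$$

**Algorithm 1: Fade**

1. Set $I\gets[n]$. For each pair $i<j$ in lexicographic order: if $i,j\in I$ and $|\langle\phi_i,\phi_j\rangle|>\mu$, delete both from $I$.
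2. Set $L_{i,0}\gets0$ and $M_{i,0}\gets0$ for $i\in I$.
3. For $t\in[T']$:
   - Set $a_{i,t}\gets\min\{1,\max\{0,\,3-M_{i,t-1}/\theta\}\}$ for $i\in I$.
   - Draw a standard Gaussian $G_t$ and release $Z_t\gets\sum_{i\in I}a_{i,t}F_{i,t}+G_t$.
   - Set $L_{i,t}\gets L_{i,t-1}+\langle F_{i,t},G_t\rangle$ and $M_{i,t}\gets\max_{s\le t}|L_{i,s}|$ for $i\in I$.

A record has full weight until its loss reaches $2\theta$ in absolute value, and weight zero once it has reached $3\theta$. We begin with the pruning in Step 1.

**Lemma 1.** *The set $I$ is $\mu$-incoherent. If $X,X'$ differ only in record $i_0$, there is a $\mu$-incoherent set $I^\circ\not\ni i_0$ that differs from each of $I(X)$ and $I(X')$ by adding or removing one index.*

*Proof.* Two survivors were both present when their pair was examined, which gives incoherence. Let $I^\circ$ be the result of Step 1 started from $[n]\setminus\{i_0\}$. It is the same for $X$ and $X'$.

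Compare this run with the run on $X$. We claim the two current sets always differ in exactly one index $k$. This holds initially. The runs can act differently only on a coherent pair $\{k,j\}$ with $j$ in both sets. In that case the larger set loses $k$ and $j$ and the smaller set is unchanged, so they now differ exactly in $j$. The same holds for $X'$. ∎

It therefore suffices to compare Steps 2 and 3 on two $\mu$-incoherent sets $I,I'$ that differ in one index $\star$. Either set may be the larger one. Let $P$ and $P'$ be the laws of the two transcripts.

A transcript determines all the internal variables of a run, through $G_t=Z_t-\sum_ia_{i,t}F_{i,t}$. Fix a transcript and replay it on both sets, using primes for $I'$. The matrices $F_{i,t}$ are the same in both replays. Give $\star$ weight zero in the run that lacks it. Then
$$G'_t-G_t=U_t+E_t,\qquad U_t=(a_{\star,t}-a'_{\star,t})F_{\star,t},\qquad E_t=\sum_{i\in I\cap I'}(a_{i,t}-a'_{i,t})F_{i,t}.$$
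Here $U_t$ is the direct effect of $\star$, and $E_t$ is its effect through the other weights. Both are determined by $Z_{<t}$. Each $Z_t$ is conditionally Gaussian, so the log-likelihood ratio of $Z_{\le\tau}$ under $P$ and $P'$ is
$$\ell_\tau=\frac12\sum_{t\le\tau}\big(\|G'_t\|^2-\|G_t\|^2\big)=\sum_{t\le\tau}\Big(\langle U_t,G_t\rangle+\langle E_t,G_t\rangle+\frac12\|U_t+E_t\|^2\Big).\tag{2}$$

Let $H_t=\{i\in I:M_{i,t}\ge\theta\}$ be the set of records near their limits. Fix an integer $K\ge1$ with $\mu\sqrt K\le1$. Call a set $H$ *tame* if $|H|\le K$ and $\|\Gamma_H\|_{\rm op}\le2$. We assume $A\ge16$ from now on, so that $\rho^2\le\theta/256$. The next lemma controls the cascade.

**Lemma 2.** *For every transcript and every $\tau$ such that $H_{\tau-1}$ is tame,*
$$\sum_{t\le\tau}\|E_t\|^2\le\mu^2K\rho^2,\qquad\max_{i\in I\cap I'}|M_{i,\tau}-M'_{i,\tau}|\le2\mu\sqrt K\rho^2.$$

*Proof.* Let $H=H_{\tau-1}\cap I'$ and $B=\mu\sqrt K\rho$. For $i\in I\cap I'$, let $D_{i,s}=\max_{t\le s}|L_{i,t}-L'_{i,t}|$, so that $|M_{i,s}-M'_{i,s}|\le D_{i,s}$. By incoherence and Cauchy–Schwarz,
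$$D_{i,s}\le\sum_{t\le s}|\langle F_{i,t},U_t+E_t\rangle|\le\mu\rho^2+\rho\Big(\sum_{t\le s}\|E_t^\top\phi_i\|^2\Big)^{1/2}.$$
Tameness gives $\sum_{i\in H}\|E_t^\top\phi_i\|^2\le2\|E_t\|^2$. Hence, whenever $\sum_{t\le s}\|E_t\|^2\le B^2$,
$$\max_iD_{i,s}\le2\rho B\le\theta,\qquad\Big(\sum_{i\in H}D_{i,s}^2\Big)^{1/2}\le(1+\sqrt2)\rho B.\tag{3}$$

We prove $\sum_{t\le s}\|E_t\|^2\le B^2$ by induction on $s\le\tau$. The case $s=0$ is trivial. Suppose it holds for some $s<\tau$, and consider $t\le s+1$. If $i\notin H$, then $M_{i,s}<\theta$ and $M'_{i,s}<2\theta$ by (3), so $a_{i,t}=a'_{i,t}=1$. If $i\in H$, then $|a_{i,t}-a'_{i,t}|\le D_{i,s}/\theta$. Using tameness again,
$$\sum_{t\le s+1}\|E_t\|^2\le2\sum_{i\in H}\frac{D_{i,s}^2}{\theta^2}\sum_t\|c_{i,t}\|^2\le\frac{2(1+\sqrt2)^2\rho^4}{\theta^2}B^2\le B^2.$$
This completes the induction. The second claim follows from (3) at $s=\tau$. ∎

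**Lemma 3.** *Outside an event of $P$-probability at most $\frac\delta{100}+\exp\big(-\frac A{2\mu^2K}\big)$, we have $\ell_\tau\le6\theta$ for every $\tau$ such that $H_{\tau-1}$ is tame.*

*Proof.* Under $P$, the $G_t$ are independent standard Gaussians. We exclude two events. The first is that $|\langle F_{\star,t},G_t\rangle|>\theta$ for some $t$. Its probability is at most
$$2TJe^{-AJ/2}\le Te^{-J}\cdot2Je^{-7J}\le\frac\delta{100}.$$
The second is that $\sum_{t\le\tau}\langle E_t,G_t\rangle\ge\theta$ and $\sum_{t\le\tau}\|E_t\|^2\le\mu^2K\rho^2$ for some $\tau$. Fact 1 bounds its probability by $\exp(-A/(2\mu^2K))$.

Now let $H_{\tau-1}$ be tame. By Lemma 2, the second term of (2) sums to at most $\theta$. Also $\sum_{t\le\tau}\|U_t+E_t\|^2\le4\rho^2$, so the third term sums to at most $2\rho^2$.

It remains to bound the first term. If $\star\in I$, summation by parts gives
$$\sum_{t\le\tau}\langle U_t,G_t\rangle=\sum_{t\le\tau}a_{\star,t}(L_{\star,t}-L_{\star,t-1})=\sum_{t<\tau}(a_{\star,t}-a_{\star,t+1})L_{\star,t}+a_{\star,\tau}L_{\star,\tau}.$$
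The weights start at $1$ and never increase. The right side is therefore a convex combination of values $L_{\star,t}$ with $a_{\star,t}>0$. For such $t$ we have $|L_{\star,t-1}|<3\theta$, hence $|L_{\star,t}|\le4\theta$. So the sum is at most $4\theta$ in absolute value.

If $\star\in I'$, apply the same argument to $L'_\star$, whose increments up to time $\tau$ are at most $\theta+2\rho^2$ in absolute value. This gives $|\sum_{t\le\tau}\langle U_t,G'_t\rangle|\le4\theta+2\rho^2$. Replacing $G'_t$ by $G_t$ changes the sum by at most $2\rho^2$. In both cases $\ell_\tau\le5\theta+6\rho^2\le6\theta$. ∎

The direct loss of $\star$ was bounded without paying for a Gaussian tail at level $\delta$. We still need tameness.

**Lemma 4.** *If $K\le1/\mu$, then $H_{T'}$ is tame except with $P$-probability $(2n)^Ke^{-KA/4}$.*

*Proof.* By Gershgorin's theorem, every subset of $I$ of size at most $K$ is tame. Fix $S\subseteq I$ of size $K$ and signs $\xi\in\{\pm1\}^S$, and put
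$$V_t=\sum_{i\in S}\xi_i\,\mathbb 1[M_{i,t-1}<\theta]\,F_{i,t}.$$
Incoherence gives $\sum_t\|V_t\|^2\le K\rho^2+K^2\mu\rho^2\le2K\rho^2$. Suppose that for each $i\in S$, the loss $L_i$ leaves $(-\theta,\theta)$ and first does so with sign $\xi_i$. Then $\sum_t\langle V_t,G_t\rangle\ge K\theta$. By Fact 1, this has probability at most $e^{-KA/4}$. Take a union bound over $S$ and $\xi$. ∎

**Theorem 1.** *Let $\mu\in(0,1]$, and consider an instance of Model 1 with*
$$\sigma\ge\frac{64}\epsilon\sqrt{\log\frac{2n}\zeta+\mu\log\frac{12}\delta}.$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP on all datasets. On every $\mu$-incoherent dataset, its transcript can be coupled to equal that of Model 1 with probability at least $1-\zeta$. Apart from evaluating $\phi$ and the $c_t$, it takes time $O(n^2d+ndrT\log(T/\delta))$.*

*Proof.* The hypothesis says $A\ge16\log(2n/\zeta)+16\mu\log(12/\delta)$.

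**Privacy.** Take $K=\lfloor1/\mu\rfloor\ge1/(2\mu)$. The failure probability in Lemma 4 is at most $e^{-KA/8}\le e^{-A/(16\mu)}\le\delta/12$. The one in Lemma 3 is at most $\delta/100+\delta/12$. Hence $P[\ell_{T'}>6\theta]\le\delta/4$, and so $P(\mathcal E)\le e^{6\theta}P'(\mathcal E)+\delta/4$ for every event $\mathcal E$. Apply this twice, through the set $I^\circ$ of Lemma 1. The resulting privacy parameters are $12\theta\le\epsilon$ and $(1+e^{6\theta})\delta/4\le\delta$.

**Utility.** On an incoherent dataset, nothing is pruned. Run Algorithm 1 and the split version of Model 1 with the same noise. They agree unless some $M_{i,t}$ exceeds $2\theta$. By Fact 1, this has probability at most $2ne^{-2A}\le\zeta$.

Step 1 takes time $O(n^2d)$, and each of the $TJ$ later steps takes time $O(ndr)$. ∎

## 4 Application to Differentially Private PCA

We now wrap the algorithm of Proposition 1.

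**Theorem 2.** *Under Model 2, let $\gamma,\Delta\in(0,1)$ and $d_\delta=d+d^{3/4}\sqrt{\log(1/\delta)}$. If*
$$n\ge C\Big(\frac{\kappa^2(d+\log(1/\zeta))}{\gamma^2\Delta}+\frac{\kappa\,d_\delta\log(1/\zeta)\log^{2.5}(n/\zeta)}{\epsilon\gamma\sqrt\Delta}\Big),$$
*there is an $(\epsilon,\delta)$-DP algorithm running in time $\mathrm{poly}(n,d,\log(1/\delta))$ that returns a $(\gamma,\Delta)$-cPCA with probability at least $1-\zeta$. For $\alpha\in(0,\frac14)$, such an algorithm returns an $\alpha$-ePCA with probability at least $\frac23$ if*
$$n\ge C\Big(\frac{\kappa^2d}{\alpha^2}+\frac{\kappa\,d_\delta\log^{2.5}n}{\epsilon\alpha}\Big).$$

*Proof.* Set
$$\mu=\min\Big\{1,\sqrt{\frac{2\log(n/\zeta)}d}\Big\},\qquad\epsilon_0=c\,\epsilon\Big(1+\frac{\log(1/\delta)}{\sqrt d}\Big)^{-1/2}.$$
Use Proposition 1 with failure probability $\zeta/3$. Its sample bound holds because $d/\epsilon_0=O(d_\delta/\epsilon)$. Its noise multiplier satisfies
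$$\epsilon^2\sigma^2\ge c^{-2}\log\frac n\zeta\cdot\Big(1+\frac{\log(1/\delta)}{\sqrt d}\Big)\ge64^2\Big(\log\frac{6n}\zeta+\mu\log\frac{12}\delta\Big)$$
for small enough $c$. So Theorem 1 applies with failure probability $\zeta/3$, and the wrapped algorithm is $(\epsilon,\delta)$-DP.

It remains to check incoherence, which is automatic if $\mu=1$. Otherwise, for $i\ne j$ we have $|\langle\phi_i,\phi_j\rangle|\le|\langle x_i,\phi_j\rangle|/\sqrt{R_1}$. Conditioning on $x_j$ gives
$$\Pr\big[|\langle\phi_i,\phi_j\rangle|>\mu\big]\le2e^{-3\mu^2d/2}=2(\zeta/n)^3.$$
The dataset is thus $\mu$-incoherent except with probability $\zeta/3$. A union bound over the three failure events proves the first claim.

For ePCA, use the second part of Proposition 1. Choose $\mu$ and apply Theorem 1 with $\zeta=\frac1{100}$. The success probability is at least $\frac{17}{24}-\frac2{100}>\frac23$. ∎

**Remark 1 (other instances).** The gradient of a Lipschitz generalized linear loss is a bounded multiple of the feature vector. So Theorem 1 applies to noisy full-batch gradient descent on such losses, convex or not. It also applies to the noisy empirical covariance of [DTTZ14], using the features $\phi(x)\otimes\phi(x)$. These are $\mu^2$-incoherent, so for that algorithm the required noise does not depend on $\delta$ until $\log(1/\delta)$ reaches $d$.

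## 5 Computational Lower Bound

We show that the range $\log(1/\delta)\le\sqrt d$ is essentially the largest possible, by a reduction from the following problem.

**Problem 1 (robust Gaussian testing).** Let $\eta\in(0,\frac12)$ and $\beta=\sqrt\eta/10$. We receive $N$ i.i.d. samples in $\mathbb R^d$. Under the *null*, their law is $\mathcal N(0,I)$. Under an *alternative*, it is
$$(1-\eta)\,\mathcal N\big(\beta u,\ I-\tfrac12uu^\top\big)+\eta Q$$
for an unknown unit vector $u$ and an unknown distribution $Q$. A test *solves* the problem if its probability of answering "null" is larger by at least $\frac12$ under the null than under every alternative.

**Assumption 1.** For every constant $c>0$ and all sequences $\eta=\eta(d)$, $N=N(d)$ with $d\le N\le\eta^2d^{2-c}$, no polynomial-time test solves Problem 1 for all large $d$.

This is a testing form of the conjectured $\sqrt\eta$ barrier for robust mean estimation with unknown covariance. See [DKS19] for statistical query evidence and [MW21, DHPT25] for the sample size $\eta^2d^2$. Appendix A verifies the low-degree lower bound for the exact version stated here.

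We need three tools. The first turns a weak estimate of $u$ into a test.

**Lemma 5.** *Let $m\ge400\sqrt d$ and $\eta\le m/(40d)$. Given a unit vector $\hat u$ and $d$ fresh samples $z_j$, say that $\hat u$* passes *if $\frac1d\sum_j\cos\langle z_j,\hat u\rangle\le e^{-1/2}+\frac m{40d}$. Under the null, $\hat u$ passes with probability at least $0.99$. Under an alternative with $\langle\hat u,u\rangle^2\ge m/d$, it passes with probability at most $0.01$.*

*Proof.* The statistic has variance at most $1/d$, and its null mean is $e^{-1/2}$. Let $s=\langle\hat u,u\rangle$. Under the alternative, its mean is at least
$$\cos(\beta s)\,e^{-1/2+s^2/4}-2\eta\ge e^{-1/2}+\frac{s^2}{10}-2\eta\ge e^{-1/2}+\frac m{20d}.$$
Chebyshev's inequality bounds each error probability by $1600d/m^2\le0.01$. ∎

For the second tool, let $w$ be a unit vector in a subspace $E$ of dimension at least $d$, and define
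$$\mathcal B(E,w)=\Big\{v:\ \langle v,w\rangle^2>\frac{2m}d\|P_Ev\|^2\Big\}.$$
By the spherical cap bound, a random vector whose law is invariant under rotations of $E$ lies in $\mathcal B(E,w)$ with probability at most $2e^{-m}$. For $m\le d/4$, rearranging the definition gives
$$v\notin\mathcal B(E,w)\quad\Longrightarrow\quad|\langle v,w\rangle|\le2\sqrt{m/d}\;\|P_{E\cap w^\perp}v\|.\tag{4}$$

The third tool is group privacy. Let $\mathcal A$ be $(\epsilon,\delta)$-DP with $\delta\le\epsilon e^{-m}$. Suppose random datasets $X,X^\circ$ differ in at most $m/(400\epsilon)$ records in expectation. By Markov's inequality, they differ in at most $m/(4\epsilon)$ records with probability $0.99$. So for every set $\mathcal B$,
$$\Pr[\mathcal A(X)\in\mathcal B]\le0.01+e^{m/4}\Pr[\mathcal A(X^\circ)\in\mathcal B]+me^{-3m/4}.\tag{5}$$

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $400\sqrt d\le m\le d/4$ and $0\le\delta\le\epsilon e^{-m}$. Suppose an $(\epsilon,\delta)$-DP algorithm $\mathcal A$ does one of the following with probability at least $\frac23$.*

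*(a) It returns a $(\gamma,\Delta)$-cPCA from $n\le c_0d/(\epsilon\gamma\Delta)$ samples of any $\mathcal N(0,\Sigma)$ on $\mathbb R^{2d+1}$ with $\lambda_1=1$ and $\Sigma\succeq\frac12I$. Here $\gamma\le\frac18$ and $\Delta\le c_0$.*

*(b) It estimates the mean to error $\alpha\le c_0$ from $n\le c_0d/(\epsilon\alpha^2)$ samples of any Gaussian on $\mathbb R^{2d}$ with mean in the unit ball and $\frac12I\preceq\Sigma\preceq I$.*

*Then one call to $\mathcal A$ and polynomial extra time solve Problem 1 with $N=300n+d$. The contamination rate is $\eta=51200\,\gamma\Delta m/d$ in case (a), and $\eta=900\,\alpha^2m/d$ in case (b).*

*Proof.* For small $c_0$, both cases satisfy $\eta\le m/(40d)$ and $3\eta n\le m/(400\epsilon)$. Apply a Haar-random rotation to the input of $\mathcal A$ and undo it on the output. This preserves privacy and accuracy, so we may assume that $\mathcal A$ is rotation equivariant in law.

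**Case (a): construction.** Put $\psi=\sqrt{\Delta m/d}$ and $b=\sqrt{2\gamma}\,\beta=32\gamma\psi\le\gamma$. Let $\lambda_-$ be the smaller eigenvalue of
$$W=\begin{pmatrix}1&b\\b&1-3\gamma+b^2\end{pmatrix}.$$
Then $1-4\gamma\le\lambda_-\le1-2\gamma$. Its eigenvector is $(-t,1)$, where $t=b/(1-\lambda_-)\in[8\psi,\frac12]$.

We generate each of the $n$ input records as follows. Draw $y\sim\mathcal N(0,1)$ and set $k=\lceil y^2\rceil+1$. Choose a unit vector $r\in\mathbb R^k$ whose coordinates sum to $y$. Take $k$ fresh samples $z_j$ from Problem 1 and independent $g,g'\sim\mathcal N(0,I_d)$, and let
$$x=\Big(y,\ \ \sqrt{2\gamma}\sum_{j\in[k]}r_jz_j+\sqrt{1-4\gamma}\,g,\ \ \sqrt{\lambda_-}\,g'\Big)\in\mathbb R\times\mathbb R^d\times\mathbb R^d.$$
Write the output of $\mathcal A$ as $v=(v_0,v_1,v_2)$. Let $\hat u=v_1/\|v_1\|$, or any unit vector if $v_1=0$. The test answers "null" if $v_0^2\ge1-\Delta$ and $\hat u$ passes.

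Since $\mathbb Ek\le3$, the construction uses more than $300n$ samples with probability at most $0.01$. In that event the test answers "alternative". We may therefore analyze it with an unlimited supply of samples, at a cost of $0.01$ under the null.

**Case (a): null.** The records are Gaussian with covariance $\mathrm{diag}(1,(1-2\gamma)I,\lambda_-I)$. A $(\gamma,\Delta)$-cPCA of this matrix has $v_0^2\ge1-\Delta$. So the test answers "null" with probability at least $\frac23-0.02$.

**Case (a): alternative.** Form $X^\circ$ by replacing each $z_j$ drawn from $Q$ with a fresh draw from $\mathcal N(\beta u,I-\frac12uu^\top)$. This changes at most $3\eta n$ records in expectation. In $X^\circ$, the middle block given $y$ is Gaussian with mean $byu$ and covariance $(1-2\gamma)I-\gamma uu^\top$. The records of $X^\circ$ are therefore i.i.d. centered Gaussians.

Let $e_0$ be the first coordinate vector, and place $u$ in the middle block. The plane spanned by $e_0,u$ is an invariant subspace of the covariance of $X^\circ$, which acts on it as $W$. Hence the covariance equals $\lambda_-I$ on the invariant subspace
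$$E=\mathrm{span}(w)\oplus(\text{third block}),\qquad w=\frac{u-te_0}{\sqrt{1+t^2}}.$$
The laws of $X^\circ$ and $\mathcal A(X^\circ)$ are thus invariant under rotations of $E$. By (5), the actual output $v$ lies in $\mathcal B(E,w)$ with probability at most $0.02$.

Suppose $v\notin\mathcal B(E,w)$ and $v_0^2\ge1-\Delta$. Then $\|v_1\|,\|v_2\|\le\sqrt\Delta$, and (4) gives $|\langle v,w\rangle|\le2\psi$. Therefore
$$|\langle v_1,u\rangle|\ge t|v_0|-\sqrt{1+t^2}\,|\langle v,w\rangle|\ge4\psi-3\psi=\psi.$$
So $\langle\hat u,u\rangle^2\ge m/d$. By Lemma 5, the test answers "null" with total probability at most $0.03$. This proves (a).

**Case (b).** Put $\psi=\alpha\sqrt{m/d}$, so that $\beta=3\psi$. Use the records $x_i=(z_i,g_i/\sqrt2)$ with $g_i\sim\mathcal N(0,I_d)$. Draw $h\sim\mathcal N(0,I_{2d}/(4d))$ and compute
$$v=(v_1,v_2)=\mathcal A(x_1+h,\dots,x_n+h)-h.$$
This is an $(\epsilon,\delta)$-DP function of the records. Answer "null" if $\|v\|\le\alpha$ and $\hat u=v_1/\|v_1\|$ passes. Since $\|h\|\le1$ with probability at least $0.99$, this happens under the null with probability at least $\frac23-0.02$.

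Under an alternative, define $X^\circ$ as before. Its records have mean $\beta u$, and their covariance equals $\frac12I$ on $E=\mathrm{span}(u)\oplus(\text{second block})$. If $h$ had mean $-\beta u$, then $v-\beta u$ computed from $X^\circ$ would be invariant under rotations of $E$. The likelihood ratio between the two laws of $h$ has second moment $e^{4d\beta^2}=e^{36\alpha^2m}\le e^{m/4}$. By Cauchy–Schwarz, on $X^\circ$ we have
$$\Pr[v-\beta u\in\mathcal B(E,u)]\le\sqrt2\,e^{-3m/8}.$$
By (5), the same event has probability at most $0.02$ on the actual data. Outside it, $\|v\|\le\alpha$ and (4) give $|\langle v_1,u\rangle-\beta|\le2\psi$. Then $|\langle v_1,u\rangle|\ge\psi$ and $\langle\hat u,u\rangle^2\ge m/d$. We conclude by Lemma 5 as in case (a). ∎

**Corollary 1.** *Suppose Assumption 1 holds. Fix $c\in(0,\frac12)$ and let $0\le\delta\le\exp(-d^{1/2+c})$. For the Gaussian families and parameter ranges of Theorem 3, polynomial-time $(\epsilon,\delta)$-DP algorithms that succeed with probability $\frac23$ need*

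- *$\Omega(d/(\epsilon\gamma\Delta))$ samples for cPCA, if $\epsilon\gamma\Delta\ge d^{-c/3}$;*
- *$\Omega(d/(\epsilon\alpha^2))$ samples for mean estimation, if $\epsilon\alpha^2\ge d^{-c/3}$.*

*Proof.* Apply Theorem 3 with $m=\frac12d^{1/2+c}$, which meets its conditions for large $d$. In case (a),
$$\frac{\eta^2d^2}N=\Omega\big(\epsilon\gamma^3\Delta^3d^{2c}\big)=\Omega(d^c).$$
So $d\le N\le\eta^2d^{2-c/2}$ for large $d$, contradicting Assumption 1. Case (b) is the same with $\alpha^2$ in place of $\gamma\Delta$. ∎

The obstruction is computational. For means, inefficient pure-DP estimators are given in [AUZ23]. For cPCA, we record a standard application of the exponential mechanism.

**Proposition 2.** *Let $\mathcal C$ be the set of $d\times d$ covariances with $\lambda_1=1$ and $\Sigma\succeq\frac12I$. For Gaussian data with $\Sigma\in\mathcal C$, an inefficient $(\epsilon,0)$-DP algorithm returns a $(\gamma,\Delta)$-cPCA with probability $\frac23$ from*
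$$O\Big(\frac d{\gamma^2\Delta}+\frac{d\log(2/(\gamma\Delta))}{\epsilon\gamma\sqrt\Delta}\Big)\ \text{ samples.}$$

*Proof.* For unit $a$, let $\hat p(a)$ be the fraction of records with $|\langle x_i,a\rangle|\le1$. Let $p(s)=\Pr[|\mathcal N(0,s)|\le1]$, which is bi-Lipschitz on $[\frac12,1]$. The score
$$q(v)=\inf_{\Sigma'\in\mathcal C:\ \Sigma'v=v}\ \sup_{\|a\|=1}\big|\hat p(a)-p(a^\top\Sigma'a)\big|$$
has sensitivity $1/n$. Sampling $v$ on the sphere with density proportional to $e^{-\epsilon nq(v)/2}$ is therefore $(\epsilon,0)$-DP.

Let $t=c\gamma\sqrt\Delta$. Slabs have VC dimension $O(d)$, so with probability $0.9$ we have $\sup_a|\hat p(a)-p(a^\top\Sigma a)|\le t$. Rotating $\Sigma$ shows that every unit vector within distance $t$ of a fixed top eigenvector has score $O(t)$. These vectors have measure at least $(t/3)^d$. Hence the sample has score $O(t)$ with probability $0.9$. Some $\Sigma'$ fixing $v$ then satisfies $\|\Sigma'-\Sigma\|_{\rm op}=O(t)$. So $\|(I-\Sigma)v\|\le\gamma\sqrt\Delta$ for small $c$, which makes $v$ a $(\gamma,\Delta)$-cPCA. ∎

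For a concrete separation, take $\gamma=\frac18$ and $\epsilon=\sqrt\Delta=d^{-c/10}$. Then $\widetilde O(d^{1+c/5})$ samples suffice for every $\delta$, and they suffice in polynomial time when $\log(1/\delta)\le\sqrt d$. When $\log(1/\delta)\ge d^{1/2+c}$, polynomial time requires $\Omega(d^{1+3c/10})$ samples under Assumption 1.

**Remark 2 (tightness of Theorem 1).** The term $\mu\log(1/\delta)$ is needed regardless of running time. Consider a single noisy sum of vectors in the unit ball. Let $\delta=\epsilon e^{-m}$ with $C\le m\le\min\{d/40,\epsilon n\}$. For a uniformly random unit vector $u$, let $X$ contain $k=\lfloor m/(400\epsilon)\rfloor$ copies of $\sqrt\mu\,u$ and zeros otherwise. This dataset is $\mu$-incoherent.

If $\sigma\le k\sqrt\mu/(20\sqrt m)$, the noisy sum lies in $\mathcal B(\mathbb R^d,u)$ whenever $\langle G,u\rangle\ge-2$ and $\|G\|\le3\sqrt d$. This has probability at least $0.85$. On the other hand, apply (5) with $X^\circ$ the all-zero dataset and average over $u$. It shows that a private algorithm lands in this set with probability at most $0.02$. So any wrapper with the guarantees of Theorem 1 needs $\sigma=\Omega(\sqrt{\mu m}/\epsilon)$.

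## 6 Doubly Logarithmic Guarantees

In this section we lower the $\log n$ term in Theorem 1 by letting many more than $1/\mu$ records approach their limits. Incoherence no longer implies that such a set is tame. We instead test tameness privately, and only for the set that actually arises.

Let $\Gamma^\circ_S$ be $\Gamma_S$ with its diagonal set to zero. Fix an integer $K\in[n]$, and put
$$\omega=\mu\sqrt K+\frac1K,\qquad p=2\log\frac{4n}K.$$

**Algorithm 2: FadeAndTest**

1. Run Algorithm 1, but withhold the transcript.
2. For $i\in I$, let $b_{i,t}=\min\{1,\exp(p(M_{i,t}/\theta-1))\}$. Let $B_t=\mathrm{diag}(b_t)$ and
$$S_t=\max\big\{\|B_t\Gamma^\circ_IB_t\|_{\rm op},\ \|b_t\|^2/K\big\}.$$
3. Draw $Y\in[\frac12,1]$ with density proportional to $\exp(-\theta|Y-\frac34|/(5\omega))$. Release the transcript if $S_{T'}\le Y$, and output $\perp$ otherwise.

The $b_{i,t}$ never decrease with $t$, so neither does $S_t$. Also $b_{i,t}=1$ on $H_t$, so $S_t\le1$ implies that $H_t$ is tame. We keep the notation of Section 3 and set $H_{-1}=\emptyset$.

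**Lemma 6.** *Suppose $A\ge p$, $\omega\le\frac1{40}$, and $H_{\tau-1}$ is tame. If $S_\tau\le1$, then $S'_\tau\le S_\tau+5\omega$. If $S'_\tau\le1$, then $S_\tau\le S'_\tau+5\omega$.*

*Proof.* By Lemma 2, every $i\in I\cap I'$ satisfies
$$|\log b_{i,\tau}-\log b'_{i,\tau}|\le\frac{2p\mu\sqrt K\rho^2}\theta\le\omega.$$
Let $\bar S,\bar S'$ be the two statistics at time $\tau$, restricted to $I\cap I'$. They are within a factor $e^{2\omega}$ of each other. Including $\star$ adds at most $1$ to $\|b_\tau\|^2$. It also adds to the matrix a row and column of norm at most $\mu\sqrt{K\bar S}$, with zero diagonal entry. Hence
$$\bar S\le S_\tau\le\bar S+\mu\sqrt{K\bar S}+\frac1K,$$
and likewise with primes. If $S_\tau\le1$, then $\bar S'\le S_\tau+3\omega\le2$, and so $S'_\tau\le S_\tau+5\omega$. The other claim is symmetric. ∎

**Theorem 4.** *Suppose $\omega\le c\epsilon/\log(1/\delta)$ for a small universal $c$, and consider an instance of Model 1 with*
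$$\sigma\ge\frac{64}\epsilon\sqrt{\log\frac{8n}{K\zeta}}.$$
*Then Algorithm 2 is $(\epsilon,\delta)$-DP on all datasets. Suppose further that the dataset is $\mu$-incoherent and that $\|\Gamma^\circ_S\|_{\rm op}\le\frac14$ whenever $|S|\le2K$. Then, with probability at least $1-\zeta$, it releases answers which in the units of Model 1 are*
$$Z_t=\sum_{i\in[n]}\phi_i\,c_t(x_i,Z_{<t})^\top+\sigma G_t+\Xi_t,\qquad\sum_{t\in[T]}\|\Xi_t\|^2\le K.$$

*Proof.* We have $A\ge16\log(8n/(K\zeta))\ge\max\{16,p\}$.

**Privacy.** Compare $I$ and $I'$ as in Section 3. Let $\mathcal G$ be the good event of Lemma 3, so that $P(\mathcal G^c)\le\delta/8$ for small $c$. Fix a threshold $y\le1$ and a set $\mathcal E$ of transcripts. If $S_{T'}\le y$, then every $H_t$ is tame. Lemmas 3 and 6 give
$$P[\mathcal G,\ \mathcal E,\ S_{T'}\le y]\le e^{6\theta}P'[\mathcal E,\ S'_{T'}\le y+5\omega].$$
If $S_{T'}>y$, let $\tau\ge0$ be the first time with $S_\tau>y$. Then $H_{\tau-1}$ is tame, so $\ell_\tau\le6\theta$ on $\mathcal G$. Lemma 6 gives $S'_{T'}\ge S'_\tau>y-5\omega$. The event $\{\tau=t,\ \ell_t\le6\theta\}$ depends only on $Z_{\le t}$. Changing measure for each $t$ and summing gives
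$$P[\mathcal G,\ S_{T'}>y]\le e^{6\theta}P'[S'_{T'}>y-5\omega].$$

We now average over $y=Y$. For any $f:\mathbb R\to[0,1]$,
$$\mathbb Ef(Y\pm5\omega)\le e^\theta\,\mathbb Ef(Y)+\Pr\big[|Y-\tfrac34|>\tfrac18\big].$$
The last probability is at most $e^{-\theta/(40\omega)}\le\delta/32$ for small $c$. The outputs on $I$ and $I'$ therefore satisfy the privacy inequality with parameters $(7\theta,\delta/4)$. Applying it twice through Lemma 1 gives $(\epsilon,\delta)$-DP.

**Utility.** Nothing is pruned. Let $W=\{i:M_{i,T'}>\theta/2\}$. Fact 1 gives $\mathbb E|W|\le2ne^{-A/8}$, so $|W|\le K/4$ with probability at least $1-\zeta$. Assume this event. Outside $W$ we have $b_{i,T'}\le K/(4n)$, and hence $\|b_{T'}\|^2\le K/2$.

Partitioning $[n]$ into blocks of size at most $K$ shows that $\|\Gamma^\circ_I\|_{\rm op}\le\lceil n/K\rceil/4\le n/(2K)$. Thus
$$\|B_{T'}\Gamma^\circ_IB_{T'}\|_{\rm op}\le\|\Gamma^\circ_W\|_{\rm op}+2\cdot\frac K{4n}\cdot\frac n{2K}\le\frac12,$$
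and the transcript is released. Only records in $W$ can fade. Their missing contributions satisfy $\sum_t\|\Xi_t\|^2\le\|\Gamma_W\|_{\rm op}|W|\le K$. ∎

**Corollary 2.** *Let $\alpha\in(0,\frac13)$, $\log(1/(\alpha\epsilon\delta))\le\sqrt d$, and $\Lambda=\log\frac{\log(d/\delta)}{\alpha\epsilon}$. Consider a $1$-sub-Gaussian distribution on $\mathbb R^d$ with mean in the unit ball. A polynomial-time $(\epsilon,\delta)$-DP algorithm estimates its mean to error $\alpha$, with probability at least $\frac23$, from*
$$n=O\Big(\frac d{\alpha^2}+\frac{d\sqrt\Lambda}{\alpha\epsilon}\Big)\ \text{ samples.}$$

*Proof.* Take $n$ to be a large constant multiple of the stated expression. Then $\log n=O(d)$, and both $\log(n/d)$ and $\log\log n$ are $O(\Lambda)$. These bounds depend only logarithmically on that constant. Use a single unweighted sum, with
$$\phi(x)=\frac x{\max\{\|x\|,R\}},\qquad R=C\sqrt{d+\log n},\qquad\mu=\sqrt{\frac{\log n}{d+\log n}}.$$
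By a net argument and a union bound, with probability $0.99$ every matrix formed from $s\ge1$ samples has operator norm $O(\sqrt d+\sqrt{s\log n})$. For large $C$, no sample is then clipped, and $\|\Gamma^\circ_S\|_{\rm op}\le\|\Gamma_S\|_{\rm op}\le\frac14$ whenever $|S|\le2/\mu^2$. As in Theorem 2, the data are also $\mu$-incoherent with probability $0.99$.

Let $\zeta=0.01$, $\omega_0=c\epsilon/\log(1/\delta)$ and $K=\lfloor(\omega_0/(2\mu))^2\rfloor$, so that $K\le1/\mu^2\le n$.

If $K\ge2/\omega_0$, then $\omega\le\omega_0$ and we use Theorem 4. Here $\log(n/K)=O(\Lambda)$.

Otherwise $d=O(\omega_0^{-3}\log n)$, so $\log n=O(\Lambda)$, and we use Theorem 1. Here $\mu\log(12/\delta)=O(\sqrt{\log n})$.

In both cases we may take $\sigma=O(\sqrt\Lambda/\epsilon)$. With probability at least $\frac23$, the estimate $RZ_1/n$ has error
$$O\Big(\sqrt{\frac dn}+\frac{R(\sigma\sqrt d+\sqrt K)}n\Big)=O\Big(\sqrt{\frac dn}+\frac{d\sqrt\Lambda}{\epsilon n}\Big)\le\alpha.\qquad∎$$

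## A Low-Degree Evidence for Assumption 1

This appendix follows the moment-matching calculations of [DKS19, MW21, DHPT25]. No other result depends on it.

**Proposition 3.** *Let $d\le N\le\eta^2d^{2-c}$. There is a mixture of alternatives in Problem 1 whose likelihood ratio $\mathcal L$ satisfies $\|\mathcal L^{\le D}\|^2=1+o(1)$ for $D=d^{c/3}$. Here $\mathcal L^{\le D}$ is the projection onto polynomials of degree at most $D$, in $L^2$ of the null.*

*Proof.* Let $\xi$ equal $\sqrt2\beta$ with probability $1-\eta$, and $\chi/\sqrt\eta$ otherwise, where $\chi\in\{\pm\frac12,\pm2\}$. We want $\xi$ to have first three moments $0,1,0$. This prescribes moments $m_j=\mathbb E\chi^j$ with
$$|m_1|\le0.15,\qquad m_2\in[0.99,1],\qquad|m_3|\le0.003.$$
To attain them, put total mass $(4m_2-1)/15$ on $\pm2$ and the rest on $\pm\frac12$, with
$$\Pr[\chi=2]-\Pr[\chi=-2]=\frac{4m_3-m_1}{30},\qquad\Pr[\chi=\tfrac12]-\Pr[\chi=-\tfrac12]=\frac{32m_1-8m_3}{15}.$$
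All four probabilities are positive.

Draw $u$ uniformly from the sphere. Let each sample be distributed as $(g+\xi)/\sqrt2$ along $u$, with $g\sim\mathcal N(0,1)$, and as a standard Gaussian on $u^\perp$. This is an alternative in Problem 1.

Let $h_j$ be the normalized Hermite polynomials. The likelihood ratio of one sample is $\sum_ja_jh_j(\langle z,u\rangle)$, where $a_j=2^{-j/2}\,\mathbb Eh_j(\xi)$. Thus $a_0=1$ and $a_1=a_2=a_3=0$. Since $|h_j(x)|\le(1+|x|)^j$, we have $|a_j|\le\eta(3/\sqrt\eta)^j$ for $j\ge4$. For an independent copy $u'$ of $u$, orthogonality gives
$$\|\mathcal L^{\le D}\|^2=\sum_{t\le D}\mathbb E\langle u,u'\rangle^t\sum_{j_1+\dots+j_N=t}\ \prod_{i\in[N]}a_{j_i}^2.$$

A nonzero product has $s\le t/4$ positive indices and is at most $\eta^{2s}(9/\eta)^t$. There are at most $N^s$ choices of their positions, and at most $2^t$ compositions of $t$ in total. Our hypotheses imply $N\eta^2\ge1$, and $\mathbb E\langle u,u'\rangle^t\le(t/d)^{t/2}$. Therefore
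$$\|\mathcal L^{\le D}\|^2-1\le\sum_{4\le t\le D}\Big(\frac{18^4Nt^2}{\eta^2d^2}\Big)^{t/4}\le\sum_{t\ge4}\big(18^4d^{-c/3}\big)^{t/4}=o(1).\qquad∎$$
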